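# EXACT PENALTY FUNCTIONS UNDER CHANGES OF NORM

Claude

*Autonomous unpublished manuscript*

An exact penalty function can be built from any norm of the constraint violation. We determine how many norms, fixed in advance, are needed so that no infeasible point is a local minimum of all their penalty functions for all large penalty parameters, except where the gradients of all equalities and all violated inequalities vanish. For $k$ equality constraints the number is one more than the immersion dimension of the real projective space $\mathbf{RP}^{k-1}$, and an exact formula is also given when inequalities are present. For smooth problems with at least three generic equality constraints, finitely many steepest descent arcs for suitable ellipsoidal norms lead from any point violating the equalities arbitrarily close to any solution. This fails for one or two equality constraints.

*Key words:* Nonlinear Programming, Exact Penalty Functions, Infeasible Local Minima, Norms, Immersions of Projective Spaces, Controllability.

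## 1. Introduction

The subject of this paper is the nonlinear program

$$\text{minimize } f(x),\quad\text{subject to } g(x)\le 0,\quad h(x)=0, \tag{1.1}$$

in which $f:\mathbf R^n\to\mathbf R$, $g:\mathbf R^n\to\mathbf R^m$ and $h:\mathbf R^n\to\mathbf R^k$ are continuously differentiable and $m+k\ge1$. The residual $r(x)=(g(x)_+,h(x))$ lies in the cone $K=\mathbf R^m_+\times\mathbf R^k$ and vanishes exactly at the feasible points. Han and Mangasarian [10] attached to every norm $\phi$ on $\mathbf R^{m+k}$ the penalty function

$$P_\phi(x,\alpha):=f(x)+\alpha Q(\phi(r(x))). \tag{1.2}$$

We assume throughout that $Q$ is twice continuously differentiable on $\mathbf R_+$, with $Q(0)=0$ and $Q'\ge q$ for a constant $q>0$. Examples are $Q(\zeta)=\zeta$ and $Q(\zeta)=\zeta+\zeta^2$.

By Theorem 4.2 of [10], a feasible point that locally minimizes (1.2) for all large $\alpha$ does so whichever norm is used. The penalty function may also have infeasible local minima for all large $\alpha$, and Theorem 4.1 of [10] sets these aside by assuming that the set over which the minimum is taken contains a feasible point. Infeasible minima usually do depend on the norm. We therefore ask which of them survive a change of norm, and how many norms must be tried.

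Call an infeasible point *flat* if the gradients of all equality constraints and of all violated inequality constraints vanish there. Flat points cannot be excluded: if $f(x)=|x|^2$ and $(g,h)(x)=(1+|x|^2)y$ with $0\ne y\in K$, then the origin minimizes (1.2) for every norm. Our first principal result is that the least number of norms which excludes all other common infeasible minima, for all problems with given $m$ and $k$, is

$$\nu(m,k):=\begin{cases} m & \text{if } k=0,\\ 1+\iota(k-1) & \text{if } m=0,\\ \max\{m+k,\ k+2,\ \beta(k)\} & \text{if } m,k\ge1.\end{cases} \tag{1.3}$$

Here $\iota(k)$ is the least dimension of a Euclidean space in which $\mathbf{RP}^k$ can be smoothly immersed, with $\iota(0)=0$. The number $\beta(k)$ is the least $N$ for which there is a continuous odd map from the sphere $S^k$ to the $N\times k$ matrices of rank $k$. Both are classical invariants [4, 13], known for many values of $k$ but not for all. For instance, eight equality constraints require 9 norms. Adding one inequality raises the number to 16, and the next seven inequalities do not raise it further.

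The existing theory [2, 5] fixes one norm and excludes infeasible stationary points by a regularity condition imposed at infeasible points; see [18] for a recent comparison of such conditions. For equality constraints the standard condition is that $\nabla h$ have rank $k$. A suitable family of norms needs only rank one, and we also determine the cost of tolerating any loss of rank up to $k/2$. Changing constraint weights in order to leave a local minimum is an established heuristic in discrete search [15].

The closest mathematical work known to us concerns phase retrieval. Wang and Xu [17] studied symmetric matrices $W_1,\dots,W_N$ such that $W_1y,\dots,W_Ny$ span $\mathbf R^k$ for every $y\neq0$. This is our condition in the special case of ellipsoidal norms and $m=0$. They showed that $2k-1$ generic matrices suffice and obtained lower bounds from embeddings of projective spaces, following the topological approach of [11]. The immersion dimension also appears in motion planning [7]. Our formula holds for arbitrary norms, smooth or not, and includes inequalities. The ellipsoidal count is different: for $k=4$ at least six ellipsoidal norms are needed [17], whereas $\nu(0,4)=5$.

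Section 2 translates the question into a condition on subgradients, and Section 3 supplies the topology. The principal results are in Section 4. Theorems 4.1 and 4.2 prove (1.3), and Theorem 4.1 also gives a finite bound on the penalty parameter. Theorem 4.4 treats a prescribed loss of rank. Minima that do not coincide may still lie together in a region that descent cannot leave, so our second principal result, Theorem 4.6, concerns regions. For smooth data and generic $h$ with $k\ge3$, steepest descent can leave every such region if the ellipsoidal norm may be changed freely. For $k=1,2$ there are regions that it cannot leave, and they persist under perturbation of $h$.

We write $|\cdot|$ for the Euclidean norm, $\nabla h$ for the Jacobian of $h$, and $y=(u,z)$ for a point of $\mathbf R^m\times\mathbf R^k$. "Smooth" means $C^\infty$ and "homogeneous" means positively homogeneous of degree one.

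## 2. Equivalent forms of completeness

**Definition 2.1.** A point is a *persistent minimum* for $\phi$ if it is a local minimum of $P_\phi(\cdot,\alpha)$ for all sufficiently large $\alpha$. A family of norms $\phi_1,\dots,\phi_N$ on $\mathbf R^{m+k}$ is *complete* if, for every $n$ and every problem (1.1), each infeasible point that is a persistent minimum for all the $\phi_j$ is flat. If $m=0$ and $0\le c\le k-1$, the family is *$c$-complete* if $\operatorname{rank}\nabla h<k-c$ at each such point.

A feasible persistent minimum is obviously a local solution of (1.1). For a complete family, therefore, a common persistent minimum is either a local solution or a flat point. When $m=0$, complete means $(k-1)$-complete.

Put $\Phi=(\phi_1,\dots,\phi_N)$, and let $\mathcal A(y)$ be the set of matrices whose $j$th row belongs to the subdifferential $\partial\phi_j(y)$ for each $j$. The map $\mathcal A$ is bounded and upper semicontinuous, has compact convex values, and satisfies $\mathcal A(-y)=-\mathcal A(y)$. For $y\in K$ let

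$$L(y):=\{d\in\mathbf R^{m+k}\mid d_i=0\text{ whenever } i\le m\text{ and } y_i=0\}.$$

**Theorem 2.2** (Subgradient form of completeness). (i) *Every complete family satisfies*

$$Ad\ne0\quad\text{for all } y\in K\setminus\{0\},\ A\in\mathcal A(y),\ d\in L(y)\setminus\{0\}. \tag{2.1}$$

(ii) *If $m=0$, a family is $c$-complete if and only if $\operatorname{rank}A\ge c+1$ for all $y\ne0$ and $A\in\mathcal A(y)$.*

**Proof.** Let $0\ne y\in K$ and $A\in\mathcal A(y)$, and let $D$ be a matrix with columns in $L(y)$ such that $AD=0$. Consider the problem with

$$f(x)=|x|^2,\qquad (g,h)(x)=(1+|x|^2-2|x|^4)(y+Dx).$$

Every point of the unit sphere is feasible, and the Jacobian of $(g,h)$ at the origin is $D$. Near the origin $r=(g,h)$, so the subgradient inequality gives

$$\phi_j(r(x))\ge\phi_j(y+Dx)\ge\phi_j(y).$$

Thus the origin is an infeasible strict local minimum of every $P_{\phi_j}(\cdot,\alpha)$. Taking $D=d$ proves (i). Taking for the columns of $D$ a basis of the null space of $A$ proves the necessity in (ii).

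Conversely, let $m=0$, let $\bar x$ be an infeasible common persistent minimum, and put $y=h(\bar x)$. For each $p\in\mathbf R^n$ and all large $\alpha$,

$$\nabla f(\bar x)\cdot p+\alpha Q'(\phi_j(y))\,\phi_j'(y;\nabla h(\bar x)p)\ge0 .$$

Hence $\phi_j'(y;\nabla h(\bar x)p)\ge0$, and $p=0$ minimizes the convex function $\phi_j(y+\nabla h(\bar x)p)$. By the chain rule for subdifferentials, $A\nabla h(\bar x)=0$ for some $A\in\mathcal A(y)$. If $\operatorname{rank}A\ge c+1$, then $\operatorname{rank}\nabla h(\bar x)<k-c$. ∎

The next lemma lets us apply differential topology to nondifferentiable norms.

**Lemma 2.3** (Smoothing). *There are even homogeneous maps $\Phi^\epsilon$, $0<\epsilon<1$, smooth and with positive components away from the origin, which converge to $\Phi$ uniformly on the unit sphere as $\epsilon\to0$. Their Jacobians are uniformly bounded. If $\epsilon_i\to0$ and $y^i\to y\ne0$, every accumulation point of $\nabla\Phi^{\epsilon_i}(y^i)$ lies in $\mathcal A(y)$.*

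**Proof.** Take a smooth even probability density $\rho$ supported in the unit ball, and put

$$\Phi^\epsilon(y)=\int\Phi(y+\epsilon|y|w)\rho(w)\,dw .$$

Smoothness follows by taking $y+\epsilon|y|w$ as the variable of integration. Since $\Phi$ is Lipschitz and $\nabla\Phi(y')\in\mathcal A(y')$ almost everywhere, $\nabla\Phi^\epsilon(y)$ is within $O(\epsilon)$ of the closed convex hull of the sets $\mathcal A(y')$ with $|y'-y|\le\epsilon|y|$. The last assertion now follows from upper semicontinuity and the convexity of $\mathcal A(y)$. The others are immediate. ∎

By compactness of the sphere we obtain the following consequence. If a fixed set of columns has rank at least $s$ in every $A\in\mathcal A(y)$, $y\ne0$, then for small $\epsilon$ the same is true of every $\nabla\Phi^\epsilon(y)$, $y\ne0$.

## 3. Immersions and odd matrix functions

Let $V_{N,k}$ be the set of $N\times k$ matrices of rank $k$. We begin with standard facts about $\beta(k)$. The lower bounds are Stiefel's [16].

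**Lemma 3.1.** *The function $\beta$ is nondecreasing and $k+1\le\beta(k)\le2k$. Moreover $\beta(k)\ge k+2$ if $k$ is even, $\beta(k)=2k$ if $k$ is a power of two, $\beta(3)=4$ and $\beta(7)=8$.*

**Proof.** Monotonicity follows by restricting to an equator and deleting a column. Multiplication by a nonzero polynomial of degree at most $k$ maps the polynomials of degree less than $k$ injectively into those of degree less than $2k$. Hence $\beta(k)\le2k$. Multiplication of quaternions and octonions gives $\beta(3)\le4$ and $\beta(7)\le8$.

The columns of an odd map $S^k\to V_{N,k}$ are $k$ independent sections of the sum of $N$ copies of the canonical line bundle over $\mathbf{RP}^k$. The Stiefel–Whitney classes of this sum therefore vanish in degrees above $N-k$. That is, $\binom Ni$ is even for $N-k<i\le k$. Taking $i=k$ excludes $N=k$, excludes $N=k+1$ when $k$ is even, and excludes $N=2k-1$ when $k$ is a power of two. Smaller $N$ are then excluded too, since zero rows can be appended. ∎

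A *formal immersion* of a manifold $M$ in $S^{N-1}$ is a pair $(s,F)$, where $s:M\to S^{N-1}$ is continuous and $F_y:T_yM\to T_{s(y)}S^{N-1}$ is an injective linear map depending continuously on $y$.

**Theorem 3.2** (Hirsch [12]; see also [6]). *Let $M$ be a compact smooth manifold, possibly with boundary, with $\dim M<N-1$. Every formal immersion $(s,F)$ of $M$ in $S^{N-1}$ is homotopic, through formal immersions, to $(e,de)$ for a smooth immersion $e$. If $s$ is smooth and $F=ds$ near $\partial M$, one can take $e=s$ near $\partial M$.*

The following lemma is what allows us to handle inequality constraints.

**Lemma 3.3** (Immersed ball with antipodal boundary values). *Let $k\ge1$ and $N\ge\max\{k+2,\beta(k)\}$. The closed unit ball $\Delta\subset\mathbf R^k$ has a smooth immersion $e$ in $\mathbf R^{N-1}$ such that $e(-z)=e(z)$ whenever $|z|=1$.*

**Proof.** We first relate matrix functions to formal immersions. Let $M$ be the unit sphere or a closed hemisphere in $\mathbf R^l$. A continuous $C:M\to V_{N,l}$ determines the formal immersion

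$$s(y)=\frac{C(y)y}{|C(y)y|},\qquad F_yv=\frac{(I-s(y)s(y)^{\mathrm T})C(y)v}{|C(y)y|}\quad(v\perp y). \tag{3.1}$$

Conversely, a formal immersion determines $\hat C:M\to V_{N,l}$ by $\hat C(y)(v+\tau y)=F_yv+\tau s(y)$. If $(s,F)$ comes from $C$, then $C$ and $\hat C$ are homotopic in $V_{N,l}$. Indeed, every convex combination of them sends $y$ to $\lambda s(y)$ with $\lambda>0$ and sends $v\perp y$ to $\lambda F_yv$ plus a multiple of $s(y)$, so it is injective. Finally, on an open set where $C=\nabla E$ with $E$ smooth and homogeneous, (3.1) gives $s=E/|E|$ and $F=ds$.

Now let $A:S^k\to V_{N,k}$ be odd. Write the points of $S^k$ as $(t,z)$, and let $H$ be the hemisphere $t\ge0$, with boundary $S^{k-1}$. Apply (3.1) to the restriction of $A$ to $S^{k-1}$. Oddness gives $s(-z)=s(z)$ and $F_{-z}(-v)=F_zv$, so we have a formal immersion of $\mathbf{RP}^{k-1}$. Theorem 3.2 deforms it to an immersion, which we regard as an even immersion $e_0:S^{k-1}\to S^{N-1}$.

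Put $E_0(z)=|z|e_0(z/|z|)$. The matrix function determined by $(e_0,de_0)$ is $\nabla E_0$. Hence $\nabla E_0$ and $A$ are homotopic as maps $S^{k-1}\to V_{N,k}$. Since $A$ extends over $H$, so does $\nabla E_0$; call the extension $B:H\to V_{N,k}$.

Because $H$ is contractible and $N>k$, there is a smooth $b:H\to\mathbf R^N$ such that $C=(b,B)$ takes values in $V_{N,k+1}$. The map

$$E(t,z)=E_0(z)+t\,b(0,z/|z|)$$

is smooth and homogeneous for $z\ne0$, and $\nabla E=C$ on $\partial H$. Let $\chi:H\to[0,1]$ be continuous, equal to one near $\partial H$, and supported in a thin collar of $\partial H$. If the collar is thin enough, $\chi\nabla E+(1-\chi)C$ takes values in $V_{N,k+1}$. Its formal immersion (3.1) satisfies $F=ds$ near $\partial H$ and $s=e_0$ on $\partial H$. Since $k<N-1$, Theorem 3.2 gives an immersion $H\to S^{N-1}$ equal to $e_0$ on $\partial H$.

The image of this immersion has measure zero, so stereographic projection from an omitted point turns it into an immersion in $\mathbf R^{N-1}$. It remains to identify $H$ with $\Delta$ by $(t,z)\mapsto z/(1+t)$. ∎

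## 4. Exact penalty functions

We first construct complete families of the size (1.3). For infeasible $x$ define

$$\mu(x):=\max\Big\{\max_{i}\frac{g_i(x)_+}{|r(x)|}\,|\nabla g_i(x)|,\ \max_{i}|\nabla h_i(x)|\Big\},$$

where an empty maximum is zero. Thus $\mu(x)=0$ exactly when $x$ is flat.

**Theorem 4.1** (Sufficiency of $\nu(m,k)$ norms). *Let $N=\nu(m,k)$ and $0<\delta<1$. There are norms $\phi_1,\dots,\phi_N$ and a constant $\sigma>0$ with the following properties.*

(i) *$(1-\delta)|y|\le\phi_j(y)\le(1+\delta)|y|$ on $K$, and $(u,z)\mapsto\phi_j(u_+,z)$ is convex.*

(ii) *For every problem (1.1), each $\phi_j\circ r$ is continuously differentiable at every infeasible $x$, and*

$$\max_j|\nabla(\phi_j\circ r)(x)|\ge\sigma\mu(x). \tag{4.1}$$

*Consequently an infeasible $x$ is not a stationary point of all the $P_{\phi_j}(\cdot,\alpha)$ once $\alpha q\sigma\mu(x)>|\nabla f(x)|$, and the family is complete.*

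**Proof.** Let $\Sigma=\{(w,z)\in K\mid \sum_iw_i+|z|^2=1\}$. We claim that there is a smooth map $\Psi$ from a neighborhood of $\Sigma$ to $\mathbf R^{N-1}$ such that

(a) at each point of $\Sigma$, $\nabla\Psi$ is injective on the tangent space of the hypersurface $\sum_iw_i+|z|^2=1$;

(b) $\Psi(0,-z)=\Psi(0,z)$ for $|z|=1$.

If $m=0$, use an immersion of $\mathbf{RP}^{k-1}$. If $k=0$, take $\Psi(w)=(w_1,\dots,w_{m-1})$. Otherwise take $e$ from Lemma 3.3. Since $\Delta$ is contractible and $N-1\ge k+m-1$, there are smooth $b_1,\dots,b_{m-1}:\Delta\to\mathbf R^{N-1}$ which, together with the columns of $\nabla e$, are everywhere independent. Extend $e$ and the $b_i$ smoothly to a neighborhood of $\Delta$ and put

$$\Psi(w,z)=e(z)+\tau\sum_{i<m}w_ib_i(z).$$

The variables $(w_1,\dots,w_{m-1},z)$ are coordinates on the hypersurface, so (a) holds for small $\tau>0$. Property (b) comes from Lemma 3.3. This proves the claim.

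For $(w,z)\in K\setminus\{0\}$ put $\lambda=(\sum_iw_i+|z|^2)^{1/2}$, and for $\epsilon>0$ define

$$G_N=\lambda,\qquad G_j=\lambda\big(1+\epsilon\Psi_j(w/\lambda^2,z/\lambda)\big)\quad(j<N).$$

The Jacobian $\nabla G$ is injective at each point of $\Sigma$. Indeed, a vector annihilated by $\nabla G_N$ is tangent to the hypersurface, and on such vectors $\nabla G_j=\epsilon\nabla\Psi_j$. By compactness there is $\sigma>0$, depending on $\epsilon$, such that

$$\max_j|\nabla G_j(w,z)\cdot v|\ge\sigma|v|\quad\text{for all }(w,z)\in\Sigma,\ v\in\mathbf R^{m+k}. \tag{4.2}$$

Put $\gamma_j(u,z)=G_j(u_1^2,\dots,u_m^2,z)$ and $\gamma_j(0)=0$. Then $\gamma_j(y)=|y|+\epsilon\psi_j(y)$, where $\psi_j$ is homogeneous, smooth away from the origin, and independent of $\epsilon$. At a unit vector $y$ the Hessians of both terms annihilate $y$, and that of $|y|$ is the identity on $y^\perp$. Hence we can fix $\epsilon$ so small that every $\gamma_j$ is convex and lies between $(1-\delta)|y|$ and $(1+\delta)|y|$.

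Being convex and even in each $u_i$, the function $\gamma_j$ is nondecreasing in $u$ for $u\ge0$. Therefore $\gamma_j(u_+,z)$ is convex, and

$$\phi_j(u,z):=\max\{\gamma_j(u_+,z),\ \gamma_j((-u)_+,-z)\}$$

is a norm. For $u\ge0$, property (b) gives $\gamma_j(0,-z)=\gamma_j(0,z)\le\gamma_j(u,z)$. Thus $\phi_j=\gamma_j$ on $K$, which proves (i).

At infeasible points $\phi_j\circ r=G_j((g_1)_+^2,\dots,(g_m)_+^2,h)$ is continuously differentiable. By the homogeneity of $\gamma_j$, its derivative in a direction $p$ equals $\nabla G_j(w,z)\cdot v$, where $(w,z)\in\Sigma$ is the point corresponding to $r(x)/|r(x)|$ and

$$v=\Big(\big(2g_i(x)_+\nabla g_i(x)\cdot p/|r(x)|\big)_{i\le m},\ \nabla h(x)p\Big).$$

Take for $p$ a unit vector along a gradient that attains the maximum in $\mu(x)$. Then $|v|\ge\mu(x)$, and (4.2) gives (4.1). The final assertion follows from $|\nabla P_{\phi_j}|\ge\alpha q|\nabla(\phi_j\circ r)|-|\nabla f|$. ∎

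These norms retain the usual properties of an exact penalty. Suppose that $Q$ is convex. By (i), convex programs yield convex penalty functions. By (i) and Theorem 4.6 of [10], a point satisfying the second order sufficient conditions with multipliers $(\bar u,\bar v)$ is a strict local minimum of all $N$ functions for $\alpha>|(\bar u,\bar v)|/((1-\delta)Q'(0))$.

We show next that no smaller family will do, whatever its norms.

**Theorem 4.2** (Necessity of $\nu(m,k)$ norms). *Every complete family has at least $\nu(m,k)$ members.*

**Proof.** Let $\phi_1,\dots,\phi_N$ be complete. Condition (2.1), at a point with all $u_i>0$, gives $N\ge m+k$. This settles the case $k=0$.

Let $m=0$. By (2.1) and Lemma 2.3, $\nabla\Phi^\epsilon(y)$ is injective for small $\epsilon$ and all $y\neq0$. The map $\Phi^\epsilon/\sum_j\Phi_j^\epsilon$ is even and sends $S^{k-1}$ into a hyperplane of $\mathbf R^N$. If its derivative at $y$ annihilates $v\perp y$, then $\nabla\Phi^\epsilon(y)v$ is a multiple of $\Phi^\epsilon(y)=\nabla\Phi^\epsilon(y)y$, and so $v=0$. We have thus immersed $\mathbf{RP}^{k-1}$ in $\mathbf R^{N-1}$.

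Now let $m,k\ge1$. Restrict the norms to the subspace $u_2=\dots=u_m=0$, with coordinates $y=(t,z)\in\mathbf R^{k+1}$, and let $\mathcal A$ and $\Phi^\epsilon$ refer to the restrictions. Every subgradient of a restriction extends to a subgradient of the norm. Hence (2.1) and the identity $\mathcal A(-y)=-\mathcal A(y)$ give two facts about $A\in\mathcal A(y)$:

(a) the last $k$ columns of $A$ are independent whenever $y\ne0$;

(b) all $k+1$ columns of $A$ are independent whenever $t\ne0$.

By (a) and Lemma 2.3, the last $k$ columns of $\nabla\Phi^\epsilon$ form an odd map $S^k\to V_{N,k}$ for small $\epsilon$. Therefore $N\ge\beta(k)$.

It remains to exclude $N=k+1$. In that case $k$ is odd, by Lemma 3.1. By (b), convexity and upper semicontinuity, $\det A$ has one sign for all $A\in\mathcal A(y)$ and all $y$ with $t>0$. After reordering the norms we may take it to be positive. Since $k+1$ is even, $\det(-A)=\det A$, so it is positive for $t<0$ as well.

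On the other hand, the map $\Phi^\epsilon/|\Phi^\epsilon|:S^k\to S^k$ has values in the positive orthant, and hence has degree zero. By homogeneity this says that

$$\int_{S^k}\frac{\det\nabla\Phi^\epsilon(y)}{|\Phi^\epsilon(y)|^{k+1}}\,dy=0 .$$

Let $\epsilon\to0$ along a sequence. By Lemma 2.3 the integrands are uniformly bounded, and their lower limit is positive wherever $t\ne0$. This contradicts Fatou's lemma. ∎

**Corollary 4.3** (Size of a smallest complete family). *The least size of a complete family is $\nu(m,k)$. It equals $m+k$ if $m\ge\max\{k,2\}$. It equals $\max\{m+k,2k\}$ if $m\ge1$ and $k\ge2$ is a power of two. For $m=0$ it is $2k-O(\log k)$.*

**Proof.** The first three statements follow from Theorems 4.1 and 4.2 and Lemma 3.1. For the last, Whitney's theorem gives $\iota(k)\le2k$. Davis [4] proved that $\mathbf{RP}^{2(j+a-1)}$ does not immerse in $\mathbf R^{4j-2a}$, where $a$ is the number of ones in the binary expansion of $j$. Taking $j=\lfloor k/2\rfloor-\lceil\log_2k\rceil$ gives $\iota(k)\ge2k-O(\log k)$. ∎

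Table 1 collects the first values. It uses Lemma 3.1 and the known values $\iota(1),\dots,\iota(7)=2,3,4,7,7,7,8$ (see [7, 12]).

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\nu(0,k)$ | 1 | 3 | 4 | 5 | 8 | 8 | 8 | 9 |
| $\nu(1,k)$ | 3 | 4 | 5 | 8 | 8 | 8 | 9 | 16 |

*Table 1. Summary of values. For $m,k\ge1$, $\nu(m,k)=\max\{m+k,\nu(1,k)\}$.*

Fewer norms are needed when the Jacobian loses only part of its rank. For $c=k-1$, the generic statement in the next theorem is that of [17].

**Theorem 4.4** (Prescribed loss of rank). *Let $m=0$ and $1\le c\le k-1$. Every $c$-complete family has at least $c+2$ members. If $(k-c)(N-c)\ge k$, then the norms $(z^{\mathrm T}W_jz)^{1/2}$ form a $c$-complete family for almost every choice of positive definite $W_1,\dots,W_N$. In particular, for $c\le k/2$ the least size of a $c$-complete family is exactly $c+2$.*

**Proof.** For a $c$-complete family, Theorem 2.2 and Lemma 2.3 show that $\nabla\Phi^\epsilon(y)$ has rank at least $c+1$ for small $\epsilon$ and all $y\ne0$. The ratio $\Phi_1^\epsilon/\Phi_2^\epsilon$ is constant on rays, so it attains a maximum on $\mathbf R^k\setminus\{0\}$. There the first two rows of $\nabla\Phi^\epsilon$ are parallel. Hence $N\ge c+2$.

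For the second statement, the map $(W_1,\dots,W_N,y)\mapsto(W_1y,\dots,W_Ny)$, with $y\in S^{k-1}$, is a submersion into the $k\times N$ matrices. The matrices of rank at most $c$ form a finite union of manifolds of codimension at least $(k-c)(N-c)>\dim S^{k-1}$. The projection of their inverse image to the space of tuples $(W_j)$ therefore has measure zero. Now apply Theorem 2.2(ii). ∎

**Remark 4.5.** For $m=0$ and $k\ge2$, no pair of norms tolerates a loss of rank one, while almost any three ellipsoidal norms do. No family of weighted $p$-norms does, however large it is. At the first coordinate vector each of them has a subgradient parallel to that vector, so the condition of Theorem 2.2(ii) fails. We also note that the excess of $\nu(0,k)$ over $k+1$ is caused by the symmetry of norms. The $k+1$ convex homogeneous functions $|z|$ and $|z|+\frac12z_i$ have spanning gradients at every $z\ne0$.

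Our last result passes from points to regions. Let $f$, $g$ and $h$ be smooth. For each symmetric $k\times k$ matrix $W\succeq I$, let $P_W$ be the penalty function (1.2) of the norm

$$\phi_W(u,z)=(|u|^2+z^{\mathrm T}Wz)^{1/2}.$$

Since $\phi_W\ge|\cdot|$, a feasible local minimum of the Euclidean penalty function is a local minimum of every $P_W$, with the same $\alpha$. On $\Omega=\{x\mid h(x)\ne0\}$ the gradient of $P_W$ is locally Lipschitz. A *descent path* is a concatenation of finitely many trajectories

$$\dot x=-\nabla P_W(x,\alpha),\qquad x\in\Omega,$$

each with its own $W$ and finite duration, and all with the same $\alpha$. The space $C^\infty(\mathbf R^n,\mathbf R^k)$ is given the Whitney topology, in which residual sets are dense.

**Theorem 4.6** (Escape by changes of norm). (i) *Let $k\ge3$. For every $h$ in a residual subset of $C^\infty(\mathbf R^n,\mathbf R^k)$, all smooth $f$ and $g$, every $\alpha>0$ and every $x^0\in\Omega$, the end points of the descent paths starting at $x^0$ are dense in $\mathbf R^n$. In particular they come arbitrarily close to every solution of (1.1).*

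(ii) *Let $k\in\{1,2\}$ and $n\ge2$. There is a nonempty open set of maps $h$, each having a zero and a compact set $T\subset\Omega$ with nonempty interior, with the following property. For every smooth $f$, every smooth $g$ nonpositive on $T$, and all sufficiently large $\alpha$, no descent path starting in $T$ leaves $T$.*

**Proof.** (i) Put $X_{ij}=h_i\nabla h_j-h_j\nabla h_i$. We first show that, for a residual set of $h$, these fields and their iterated Lie brackets span $\mathbf R^n$ at every point of $\Omega$. The argument adapts to gradient fields that of Lobry [14] for general pairs of vector fields.

Consider the jets of order $2n$ with $h_k(x)\ne0$; the other indices are treated alike. Since $k\ge3$, we may use as coordinates the jets of $\theta_1=h_1/h_k$, $\theta_2=h_2/h_k$ and $h_3,\dots,h_k$. The fields $X=\nabla\theta_1$ and $Y=\nabla\theta_2$ are smooth multiples of $X_{k1}$ and $X_{k2}$. It therefore suffices that $X$, $Y$ and their brackets span.

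The jets with $X(x)=Y(x)=0$ have codimension $2n$. Suppose that $X(x)\ne0$, the case $Y(x)\ne0$ being symmetric. Put $Y_0=Y$ and $Y_{j+1}=[X,Y_j]$. By induction,

$$Y_j(x)=D^{j+1}\theta_2(x)[X(x),\dots,X(x),\,\cdot\,]+R_j,$$

where $R_j$ involves only derivatives of $\theta_1$ of order at most $j+1$ and of $\theta_2$ of order at most $j$. As $D^{j+1}\theta_2(x)$ ranges over the symmetric tensors, the first term ranges over all of $\mathbf R^n$. Hence $(Y_0(x),\dots,Y_{2n-1}(x))$ is a submersion from these jets to the $n\times2n$ matrices, in which the matrices of rank less than $n$ have codimension $n+1$.

All the bad jets thus lie in finitely many submanifolds of codimension greater than $n$. By Thom's transversality theorem [9], the jets of a residual set of $h$ avoid them. We may also require $0$ to be a regular value of $h$. Then $h^{-1}(0)$ is empty or a closed submanifold of codimension $k\ge3$, so $\Omega$ is dense and connected.

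Fix such an $h$, and let $T$ be the closure in $\Omega$ of the set of end points. By continuous dependence on initial values, $T$ is forward invariant in $\Omega$ under every field $-\nabla P_W$. Call $\eta\ne0$ an *exterior normal* at $x\in T$ if, for some $\tau>0$, the open ball with center $x+\tau\eta$ and radius $\tau|\eta|$ lies in $\Omega\setminus T$. Forward invariance implies $\eta\cdot\nabla P_W(x,\alpha)\ge0$ for every $W$.

Let $z=h(x)$. For any $b\perp z$ take

$$W=I+\frac{(z+b)(z+b)^{\mathrm T}}{|z|^2},\qquad\text{so that}\quad Wz=2z+b,\quad z^{\mathrm T}Wz=2|z|^2 .$$

Then $\phi_W(r(x))$ does not depend on $b$, and

$$0\le\eta\cdot\nabla P_W(x,\alpha)=c_1+c_2\,b\cdot\nabla h(x)\eta,$$

with $c_1$ and $c_2>0$ independent of $b$. It follows that $b\cdot\nabla h(x)\eta=0$ for all $b\perp z$. In particular $\eta\cdot X_{ij}(x)=0$.

Bony's theorem [1] states that, if a locally Lipschitz field is orthogonal to all exterior normals of a relatively closed set, then every integral curve meeting the set stays in it. Thus $T$ is invariant under the fields $\pm X_{ij}$. Chow's theorem [3] states that, if smooth fields and their brackets span at each point of a connected manifold, then any two points are joined by finitely many arcs of their integral curves, followed in either direction. Hence $T=\Omega$.

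(ii) It is enough to find a compact domain $T\subset\Omega$ with $C^1$ boundary whose outward unit normal $\eta$ satisfies

$$\nabla h(x)\eta=\lambda(x)h(x),\qquad\lambda(x)>0,\qquad x\in\partial T. \tag{4.3}$$

For then, on $\partial T$,

$$\eta\cdot\nabla P_W=\eta\cdot\nabla f+\alpha Q'(\phi_W(r))\,\lambda\,\phi_W(r)\ge\eta\cdot\nabla f+\alpha q\lambda|h| .$$

The right-hand side is positive for large $\alpha$ and does not depend on $W$, so all the descent fields point into $T$.

If $k=1$, take $h=1+|x|^2$ near the unit ball $T$. Condition (4.3) clearly persists under perturbation.

If $k=2$, identify $\mathbf R^2$ with $\mathbf C$ and write locally $h=\exp(R+i\theta)$. Then (4.3) means that $\eta\cdot\nabla\theta=0$ and $\eta\cdot\nabla R>0$. Let $\vartheta$ be the polar angle in the $(x_1,x_2)$-plane, and let $\rho$ be the distance from the circle of radius 3 about the origin in that plane. For $\rho\le2$ define $h$ by

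$$R=\rho^2,\qquad\theta=\vartheta-\tfrac18(\rho^2-1)^2 .$$

Along the flow of $\nabla\theta$ we have $\dot\rho=-\frac12\rho(\rho^2-1)$. The compact hypersurface $\rho=1$ is therefore invariant, and the linearized flow contracts its normal direction like $e^{-t}$. On the hypersurface each point rotates with the constant angular velocity $1/(x_1^2+x_2^2)$, so tangent vectors grow at most linearly in $|t|$. The hypersurface is thus normally hyperbolic.

By Fenichel's theorem [8], every field $C^1$-close to $\nabla\theta$ has an invariant hypersurface $C^1$-close to this one. This applies to $\nabla\tilde\theta=\operatorname{Im}(\nabla\tilde h/\tilde h)$ whenever $\tilde h$ is $C^2$-close to $h$ on $\rho\le2$. The new hypersurface bounds a compact domain $T$. On it $\eta\cdot\nabla\tilde\theta=0$ by invariance, and $\eta\cdot\nabla\tilde R>0$ by closeness. This is (4.3) for $\tilde h$.

In both cases we extend $h$ to $\mathbf R^n$ so that it has a regular zero, which also persists under perturbation. ∎

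Part (i) asserts the existence of paths and gives no bound on the number of changes of norm. It also requires matrices $W$ of unbounded size. To see this, let $m=0$, restrict $W$ to $I\preceq W\preceq\kappa I$, and let $h$ be sufficiently $C^1$-close to $(1+|x|^2)z$ on the unit ball, with $z\ne0$. On the unit sphere $(Wh)\cdot\nabla h(x)x$ is then bounded below by a positive constant, so for large $\alpha$ no descent path leaves the ball. Thus finitely many norms suffice to exclude common infeasible minima that are not flat, while the conclusion of part (i) holds for no bounded family of matrices $W$.
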